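# Minimax Optimal Consistent Release of Histograms under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the release of a histogram with $d$ cells under $(\epsilon,\delta)$-differential privacy, for arbitrary $d\ge1$, $\epsilon>0$ and $0<\delta<1$. Neighboring datasets differ by adding or removing one record, the counts are unbounded, and the released values must be nonnegative integers. Performance is the worst-case expectation of a loss that is nondecreasing in the absolute errors. We first show that every private mechanism is dominated, for all such losses at once, by a mixture of geometric noises conditioned on down-sets. We then give one explicit mechanism that is exactly optimal for every symmetric, convex and submodular loss, and hence for every $\ell_p$ norm, $1\le p\le\infty$. It adds truncated geometric noise to all cells, with a common radius chosen by a single coin toss. We also find, in closed form, the least probability that the maximum error exceeds a given threshold.

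We next treat bounded counts, for which we give converse bounds that are tight as the range grows. Finally, for real-valued queries with bounded $\ell_1$ sensitivity and $\delta\le1/2$, we show that no mechanism has worst-case expected $\ell_p$ error below $1-3\epsilon-6\delta$ times that of truncated Laplacian noise, in any dimension.

## I. Introduction

Differential privacy (DP) limits what a published statistic can reveal about any one record [1], [2]. Histograms are among the statistics most often published under this guarantee. A released histogram should preferably be *consistent* [3], meaning that it is itself a possible table of counts. The basic design question is which consistent private mechanism has the smallest error.

For a single count, much is known. Under pure DP, the geometric mechanism is universally optimal for Bayesian users [4] and for minimax users [5]. Under approximate DP, the authors in [6] show that truncated Laplacian noise is asymptotically optimal for a scalar query. The authors in [7] identify the stochastically smallest integer-valued noise at sensitivity one. Truncated geometric noise also appears in optimal partition selection [8]. Rassouli and Varasteh [9] compute the minimax probability of error for a consistent count with $M$ possible values. As $M\to\infty$, their value tends to

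$$p_e^*\triangleq\frac{2(1-\delta)}{1+e^\epsilon}.\tag{1}$$

Their optimizer mixes the identity with a purely private kernel, and their converse uses the privacy constraints that are active on half-lines.

For several counts, the picture is less complete. No histogram mechanism is optimal for all priors under pure DP [10], although optimal or asymptotically optimal purely private mechanisms are known for particular criteria [11], [12]. For approximate DP, the authors in [13] pose the multidimensional noise design problem as an infinite linear program. For the sum of absolute or squared errors, they treat the case $\epsilon=0$, and they bound the general optimum within constant factors in the high-privacy regime. Such losses split over the cells, so the scalar result of [7] applies to them. For losses that do not split, such as the Euclidean or the maximum error, we know of no earlier exact solution with $\epsilon,\delta>0$. The maximum error has been determined up to constant factors [14], [15]. The recent result in [16] concerns $\ell_2$ sensitivity and is asymptotic in the dimension.

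This paper studies the histogram problem over all consistent mechanisms, additive or not, with unbounded counts and add/remove adjacency. We show that the scalar quantity (1) governs every dimension and every loss that is nondecreasing in the absolute errors. Call a sign-symmetric noise *steep* if its probabilities fall by a factor of at least $e^\epsilon$ with each step away from the origin. A steep noise is private exactly when each cell is wrong with probability at least $p_e^*$. The main step is to show that any private mechanism can be replaced by a steep noise without increasing any loss (Theorem 1).

Two closed-form solutions follow. First, one truncated geometric mechanism is optimal for all symmetric, convex and submodular losses, including all $\ell_p$ norms (Theorem 2). Second, the least probability that the maximum error exceeds a threshold is attained by mixing a truncated and an untruncated geometric kernel (Theorem 3). The latter is the counterpart, for any dimension and tolerance, of the mixture in [9]. We also show that neither convexity nor submodularity can be removed from the first result.

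**Notation.** We write $\mathbb N\triangleq\{0,1,\dots\}$ and $[m:n]\triangleq\{m,\dots,n\}$. The set $\overline{\mathbb N}\triangleq\mathbb N\cup\{\infty\}$ carries its usual compact topology. Vectors are bold, $\mathbf e_j$ is the $j$th unit vector, and $\mathbf 1$ is the all-one vector. Inequalities, absolute values, the maximum $\vee$ and the positive part $(\cdot)^+$ act coordinatewise. A set $\mathcal A\subset\mathbb N^d$ is a *down-set* if $\mathbf z\in\mathcal A$ and $\mathbf z'\le\mathbf z$, with $\mathbf z'\in\mathbb N^d$, imply $\mathbf z'\in\mathcal A$.

## II. Preliminaries

### A. Differential privacy

Two datasets are neighbors if one is obtained from the other by adding a record. A randomized algorithm $A$ is $(\epsilon,\delta)$-DP if

$$\Pr\{A(\mathcal D)\in\mathcal U\}\le e^\epsilon\Pr\{A(\mathcal D')\in\mathcal U\}+\delta$$

for all neighbors $\mathcal D,\mathcal D'$ and all events $\mathcal U$. Post-processing preserves this property. Throughout, $\epsilon>0$ and $0<\delta<1$.

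### B. Histogram query

The domain of records is partitioned into $d$ nonempty cells. The histogram $\mathbf x\in\mathbb N^d$ of a dataset lists the number of records in each cell. Histograms of neighbors differ by $\pm\mathbf e_j$ for some $j$.

It suffices to consider algorithms that see only the histogram. Indeed, fix one record in each cell, and restrict a given algorithm to datasets made of copies of these records. The result is a private mapping on histograms whose worst-case error is no larger.

## III. Problem statement

A consistent mechanism is a transition kernel $\mathbf P$ from $\mathbb N^d$ to $\mathbb N^d$. Let $\mathcal S_{\epsilon,\delta}$ be the set of those satisfying

$$\mathbf P(\mathcal U|\mathbf x)\le e^\epsilon\,\mathbf P(\mathcal U|\mathbf x')+\delta\quad\text{for all }\mathcal U\text{ and all }\|\mathbf x-\mathbf x'\|_1=1 .$$

A *loss* is a function $\ell:\mathbb N^d\to[0,\infty)$ that is nondecreasing in each coordinate. With $\mathbf Y\sim\mathbf P(\cdot|\mathbf x)$, the risk and the minimax risk are

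$$r(\mathbf P,\ell)\triangleq\sup_{\mathbf x}\mathbb E\,\ell(|\mathbf Y-\mathbf x|),\qquad r^*_{\epsilon,\delta}(\ell)\triangleq\inf_{\mathbf P\in\mathcal S_{\epsilon,\delta}}r(\mathbf P,\ell).$$

We drop the subscripts when they are clear. A loss is called

- *symmetric* if it is invariant under permutations of the coordinates;
- *convex* if it is the restriction of a convex nondecreasing function on $[0,\infty)^d$;
- *submodular* if $\ell(\mathbf z+\mathbf e_j)-\ell(\mathbf z)$ is nonincreasing in $z_i$ for all $i\ne j$.

The usual measures of error have all three properties. For $1\le s\le p<\infty$, the loss $\|\mathbf z\|_p^s$ is submodular because it is a concave function of $\sum_jz_j^p$. The sum of the $k$ largest errors is submodular because its increment in $z_j$ is the indicator that fewer than $k$ coordinates exceed $z_j$. The case $k=1$ is $\|\mathbf z\|_\infty$. Likewise, every nondecreasing function of $\|\mathbf z\|_\infty$ is submodular, although it need not be convex.

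## IV. Optimal solutions

Put

$$q\triangleq e^{-\epsilon},\qquad \alpha\triangleq\frac{1-q}{1+q},\qquad \kappa\triangleq\frac{1-\alpha}{\alpha}=\frac{2}{e^\epsilon-1},$$

so that $p_e^*=(1-\delta)(1-\alpha)$. Two-sided geometric noise has probabilities $\alpha q^{|n|}$, $n\in\mathbb Z$. Its magnitude has the law $\pi$ given by $\pi(0)=\alpha$ and $\pi(k)=2\alpha q^k$ for $k\ge1$. Let $\pi^d$ be the product law on $\mathbb N^d$.

Given a law $\mu$ on $\mathbb N^d$, draw $\mathbf Z\sim\mu$ and attach independent uniform signs to its coordinates to obtain the *signed noise* $\mathbf N$. Let $\mathbf P_\mu$ be the mechanism that releases $(\mathbf x+\mathbf N)^+$. Its absolute error in cell $j$ lies between $\min\{Z_j,x_j\}$ and $Z_j$. By monotone convergence,

$$r(\mathbf P_\mu,\ell)=\mathbb E_\mu\ell .$$

**Definition 1.** The *density* of $\mu$ is $\psi\triangleq\mu/\pi^d$. The law $\mu$ is *steep* if $\psi$ is nonincreasing in each coordinate. Let $\mathcal K_{\epsilon,\delta}$ be the set of steep laws with $\mu\{z_j\ne0\}\ge(1-\delta)(1-\alpha)$ for all $j$.

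For any density $\psi$, define

$$D_j(\psi)\triangleq\sum_{\mathbf z\in\mathbb N^d}\alpha q^{z_j}\prod_{i\ne j}\pi(z_i)\,\big(\psi(\mathbf z)-\psi(\mathbf z+\mathbf e_j)\big)^+ .$$

**Lemma 1.** Let $\mu$ have density $\psi$, and let $\nu$ be the law of its signed noise. Then

$$D_j(\psi)\le\sup_{\mathcal U\subset\mathbb Z^d}\big[\nu(\mathcal U)-e^\epsilon\nu(\mathcal U+\mathbf e_j)\big].\tag{2}$$

If $\mu$ is steep, both sides equal $1-\mu\{z_j\neq0\}/(1-\alpha)$. In that case, $\mathbf P_\mu\in\mathcal S_{\epsilon,\delta}$ if and only if $\mu\in\mathcal K_{\epsilon,\delta}$.

*Proof.* We have $\nu(\mathbf n)=\psi(|\mathbf n|)\prod_i\alpha q^{|n_i|}$. The right side of (2) equals $\sum_{\mathbf n}(\nu(\mathbf n)-e^\epsilon\nu(\mathbf n+\mathbf e_j))^+$, and the terms with $n_j\ge0$ add up to $D_j(\psi)$. This proves (2).

If $\mu$ is steep, the terms with $n_j<0$ vanish, and the positive part is redundant in the others. With $p=\mu\{z_j\ne0\}$, the sum is then

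$$\nu\{n_j\ge0\}-e^\epsilon\nu\{n_j\ge1\}=1-\frac{1+e^\epsilon}{2}\,p=1-\frac{p}{1-\alpha}.$$

By reflection, the shift $-\mathbf e_j$ gives the same value. Hence $\mu\in\mathcal K_{\epsilon,\delta}$ implies that $\mathbf x+\mathbf N$ is private, and so is its positive part. For the converse, apply the privacy constraint to the inputs $\mathbf x$ and $\mathbf x-\mathbf e_j$, where $x_j\ge1$, and the event $\{y_j\ge x_j\}$. ∎

The next lemma is the central step. It makes a noise steep without increasing any of the $d$ quantities $D_j$.

**Lemma 2.** Let $\mu$ be a finitely supported law with density $\psi$. There is a steep law $\tilde\mu$, with density $\tilde\psi$, such that $D_j(\tilde\psi)\le D_j(\psi)$ for all $j$ and $\mathbb E_{\tilde\mu}\ell\le\mathbb E_\mu\ell$ for every loss $\ell$.

*Proof.* See Appendix A. ∎

To pass from general mechanisms to noise, we use the standard device of averaging over inputs. For $M\ge2$ and $\eta\ge0$, let $\omega$ be the law on $[1:M]$ with $\omega(k)\propto e^{\eta\min\{k-1,M-k\}}$.

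**Lemma 3.** Let $\mathbf P$ be an $(\epsilon,\delta)$-DP mechanism with inputs and outputs in $[1:M]^d$, and assume $\delta+\omega(1)<1$. There is a law $\mu\in\mathcal K_{\epsilon+\eta,\,\delta+\omega(1)}$ such that $\mathbb E_\mu\ell\le r(\mathbf P,\ell)$ for every loss $\ell$.

*Proof.* Draw $\mathbf X\sim\omega^d$ and $\mathbf Y\sim\mathbf P(\cdot|\mathbf X)$, and let $\nu_0$ be the law of $\mathbf Y-\mathbf X$. Fix $\mathbf v=\pm\mathbf e_j$. The inputs $\mathbf x$ for which $\mathbf x'=\mathbf x-\mathbf v$ lies outside $[1:M]^d$ have total weight $\omega(1)$. Every other input satisfies

$$\omega^d(\mathbf x)\mathbf P(\mathbf x+\mathcal U|\mathbf x)\le e^{\epsilon+\eta}\omega^d(\mathbf x')\mathbf P(\mathbf x'+\mathcal U+\mathbf v|\mathbf x')+\delta\,\omega^d(\mathbf x).$$

Summing over $\mathbf x$ gives $\nu_0(\mathcal U)\le e^{\epsilon+\eta}\nu_0(\mathcal U+\mathbf v)+\delta+\omega(1)$.

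This family of inequalities is preserved by coordinate reflections and by mixing. It therefore holds for the signed noise of $|\mathbf Y-\mathbf X|$. The law of $|\mathbf Y-\mathbf X|$ is finitely supported, and its expected loss is at most $r(\mathbf P,\ell)$. Now use Lemmas 1 and 2 with $\epsilon+\eta$ in place of $\epsilon$. By (2), this law has $D_j\le\delta+\omega(1)$ for all $j$. Lemma 2 makes it steep, and Lemma 1 places the result in $\mathcal K_{\epsilon+\eta,\delta+\omega(1)}$. ∎

**Theorem 1.** The following statements hold.

1. For every $\mathbf P\in\mathcal S_{\epsilon,\delta}$, there is one law $\mu\in\mathcal K_{\epsilon,\delta}$ such that $r(\mathbf P_\mu,\ell)\le r(\mathbf P,\ell)$ for all losses $\ell$.
2. For every loss $\ell$,
$$r^*(\ell)=\min_{\mu\in\mathcal K_{\epsilon,\delta}}\mathbb E_\mu\ell .\tag{3}$$
The minimum is attained by a mixture of at most $d+1$ conditional laws $\pi^d(\cdot|\mathcal A)$, where the sets $\mathcal A$ are nested down-sets. If $\ell$ is symmetric, two permutation-invariant down-sets suffice.

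*Proof.* **The steep laws form a compact set.** Each marginal of a steep law has a nonincreasing density with respect to $\pi$, and is therefore stochastically smaller than $\pi$. Hence the steep laws are tight. Steepness is preserved by pointwise limits, so these laws form a compact convex set in total variation. The same holds for $\mathcal K_{\epsilon,\delta}$.

**Proof of statement 1.** Restrict the inputs of $\mathbf P$ to $[1:M]^d$, and clip each output coordinate to $[1:M]$. This preserves privacy and increases no error. For large $M$, Lemma 3 with $\eta=0$ gives $\mu_M\in\mathcal K_{\epsilon,\delta+1/M}$ with $\mathbb E_{\mu_M}\ell\le r(\mathbf P,\ell)$ for all $\ell$. A subsequence converges to a law $\mu\in\mathcal K_{\epsilon,\delta}$. By Fatou's lemma, $\mathbb E_\mu\ell\le r(\mathbf P,\ell)$ for all $\ell$.

**Proof of statement 2.** The map $\mu\mapsto\mathbb E_\mu\ell$ is affine and lower semicontinuous, so it attains its minimum on $\mathcal K_{\epsilon,\delta}$. Statement 1 and Lemma 1 then give (3). The minimum is finite, since $\pi^d$ conditioned on a large cube belongs to $\mathcal K_{\epsilon,\delta}$. The minimizers thus form a nonempty compact face. By the Krein–Milman theorem, some minimizer is an extreme point of $\mathcal K_{\epsilon,\delta}$. Let $\psi$ be its density.

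Suppose that $\psi$ takes positive values $s_1<\dots<s_{d+2}$, and put $s_0=0$. The functions

$$\psi_i\triangleq\min\{\psi,s_i\}-\min\{\psi,s_{i-1}\},\qquad i\in[1:d+2],$$

are nonnegative, nonincreasing and linearly independent. Hence some nonzero $g=\sum_ic_i\psi_i$, with all $|c_i|\le1$, has zero $\pi^d$-integral over $\mathbb N^d$ and over each of the $d$ sets $\{z_j\ne0\}$. Then

$$\psi\pm g=\sum_i(1\pm c_i)\psi_i+(\psi-s_{d+2})^+$$

are both densities of laws in $\mathcal K_{\epsilon,\delta}$, which contradicts extremality.

So $\psi$ takes at most $d+1$ positive values. It is therefore a positive combination of the indicators of at most $d+1$ sets $\{\psi\ge s\}$, and these are nested down-sets.

If $\ell$ is symmetric, averaging over permutations lets us minimize over the permutation-invariant laws in $\mathcal K_{\epsilon,\delta}$. For these, the $d$ constraints coincide, and the same argument gives two sets. ∎

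We now identify the down-sets for the common losses. For $t\in\mathbb N$, define

$$\theta_t\triangleq\pi([0:t])=1-(1-\alpha)q^t,\qquad \delta_t\triangleq\frac{\alpha q^t}{\theta_t},$$

and set $\theta_\infty=1$, $\delta_\infty=0$. The sequence $\delta_t$ decreases strictly from $\delta_0=1$ to $0$, and

$$1/\theta_t=1+\kappa\delta_t.\tag{4}$$

Let $\pi_t$ be $\pi$ conditioned on $[0:t]$, with $\pi_\infty=\pi$. For $\mathbf b\in\overline{\mathbb N}^d$ and a loss $\ell$, put

$$\pi_{\mathbf b}\triangleq\pi_{b_1}\times\dots\times\pi_{b_d},\qquad L(\mathbf b)\triangleq\mathbb E_{\pi_{\mathbf b}}\ell,\qquad L(t)\triangleq L(t\mathbf 1).$$

For a random $\mathbf B\in\overline{\mathbb N}^d$, the mixture $\mu=\mathbb E\,\pi_{\mathbf B}$ is steep. By (4),

$$\mu\{z_j\ne0\}=\mathbb E[1-\alpha/\theta_{B_j}]=(1-\alpha)(1-\mathbb E\,\delta_{B_j}).\tag{5}$$

Thus this mixture lies in $\mathcal K_{\epsilon,\delta}$ exactly when $\mathbb E\,\delta_{B_j}\le\delta$ for all $j$.

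We need two auxiliary comparisons. The first is in the spirit of the classical extremal property of comonotone couplings [17]. The mixtures in it are discrete analogues of scale mixtures of uniform laws [18].

**Lemma 4.** For every $\mu\in\mathcal K_{\epsilon,\delta}$, there is a random $\mathbf B\in\overline{\mathbb N}^d$ with $\mathbb E\,\delta_{B_j}\le\delta$ for all $j$, such that $\mathbb E L(\mathbf B)\le\mathbb E_\mu\ell$ for every submodular loss. If $\mu$ is permutation-invariant, one can take $\mathbf B=T\mathbf 1$ for a random $T\in\overline{\mathbb N}$.

*Proof.* See Appendix B. ∎

**Lemma 5.** Let $t\in\mathbb N$, and let the random vector $\mathbf B\in\overline{\mathbb N}^d$ satisfy $\mathbb E\,\delta_{B_j}\le\delta_t$ for all $j$. Then $\mathbb E L(\mathbf B)\ge L(t)$ for every convex loss.

*Proof.* See Appendix C. ∎

Let $\tau\in\mathbb N$ and $\lambda\in(0,1]$ be determined by

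$$\delta_{\tau+1}<\delta\le\delta_\tau,\qquad \delta=\lambda\delta_\tau+(1-\lambda)\delta_{\tau+1}.$$

The mechanism $\mathbf P^*$ operates in three steps.

1. Draw one radius $T^*$, equal to $\tau$ with probability $\lambda$ and to $\tau+1$ otherwise.
2. Given $T^*$, add to each count an independent noise with probabilities proportional to $e^{-\epsilon|n|}$ on $[-T^*:T^*]$.
3. Replace negative values by zero.

For $d=1$, this noise is the discrete canonical noise of [7].

**Theorem 2.** The mechanism $\mathbf P^*$ belongs to $\mathcal S_{\epsilon,\delta}$. For every symmetric, convex and submodular loss, and in particular for $\ell=\|\cdot\|_p$ with $1\le p\le\infty$,

$$r^*(\ell)=r(\mathbf P^*,\ell)=\lambda L(\tau)+(1-\lambda)L(\tau+1).\tag{6}$$

In addition:

1. For every symmetric submodular loss, convex or not,
$$r^*(\ell)=\min\{\mathbb E L(T):\ T\in\overline{\mathbb N}\text{ random},\ \mathbb E\,\delta_T\le\delta\}.\tag{7}$$
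2. If $\delta=\delta_\tau$, then (6) holds for every convex submodular loss, symmetric or not.

*Proof.* **Privacy and risk of $\mathbf P^*$.** Since $\mathbb E\,\delta_{T^*}=\delta$, privacy follows from (5) and Lemma 1. The risk is $\mathbb EL(T^*)$, which is the right side of (6).

**Proof of statement 1.** By (5), every $T$ allowed in (7) defines a law in $\mathcal K_{\epsilon,\delta}$ with expected loss $\mathbb EL(T)$. Conversely, apply Lemma 4 to a permutation-invariant minimizer of (3).

**Optimality of $\mathbf P^*$.** For $t\ge1$, apply Lemma 5 to $\mathbf B=T\mathbf 1$, where $T\in\{t-1,t+1\}$ and $\mathbb E\,\delta_T=\delta_t$. This shows that the polygonal line through the points $(\delta_t,L(t))$, $t\in\mathbb N$, is convex.

Let $h$ be the affine function through the points with $t=\tau$ and $t=\tau+1$. Then $L(t)\ge h(\delta_t)$ for all finite $t$. Since $L$ is nondecreasing on $\overline{\mathbb N}$, this inequality extends to $t=\infty$, and $h$ is nonincreasing. Every $T$ allowed in (7) therefore satisfies

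$$\mathbb EL(T)\ge h(\mathbb E\,\delta_T)\ge h(\delta)=\lambda L(\tau)+(1-\lambda)L(\tau+1).$$

**Proof of statement 2.** Apply Lemma 4 to a minimizer of (3), and then Lemma 5 with $t=\tau$. This gives $r^*(\ell)\ge L(\tau)=r(\mathbf P^*,\ell)$. ∎

For instance, the least worst-case expected maximum error is

$$r^*(\|\cdot\|_\infty)=\sum_{s=0}^{\tau}\Big[1-\theta_s^d\big(\lambda\theta_\tau^{-d}+(1-\lambda)\theta_{\tau+1}^{-d}\big)\Big].\tag{8}$$

Accuracy is often specified instead by a tolerance and a failure probability. The corresponding loss is not convex, and it has a different optimizer.

**Theorem 3.** For every $t\in\mathbb N$,

$$\min_{\mathbf P\in\mathcal S_{\epsilon,\delta}}\ \sup_{\mathbf x}\ \Pr\{\|\mathbf Y-\mathbf x\|_\infty>t\}=\Big(1-\frac{\delta}{\delta_t}\Big)^+\big(1-\theta_t^d\big).\tag{9}$$

The minimum is attained by geometric noise that is truncated at $t$ in all cells with probability $\min\{1,\delta/\delta_t\}$, and is truncated in no cell otherwise.

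*Proof.* The loss $\mathbb 1\{\|\mathbf z\|_\infty>t\}$ is symmetric and submodular, so (7) applies. We have $L(s)=0$ for $s\le t$. For $s\ge t$, equation (4) gives $L(s)=g(\delta_s)$, where

$$g(y)\triangleq1-\theta_t^d(1+\kappa y)^d .$$

The function $g$ is concave on $[0,\delta_t]$, with $g(0)=1-\theta_t^d$ and $g(\delta_t)=0$. Consequently,

$$L(s)\ge(1-\theta_t^d)(1-\delta_s/\delta_t),\qquad s\in\overline{\mathbb N}.\tag{10}$$

Taking expectations in (10), and using $L\geq0$, gives the lower bound in (9). The stated choice of $T\in\{t,\infty\}$ attains it. ∎

With $d=1$ and $t=0$, the value in (9) is $p_e^*$, in agreement with [9]. Two effects appear only in higher dimensions.

**Corollary 1.** Let $d\ge2$.

1. No mechanism attains (9) for both $t=0$ and $t=\tau+1$. Hence no mechanism is optimal for all losses, and convexity cannot be dropped from (6).
2. If $\delta\ne\delta_\tau$, no private mechanism $(\mathbf x+\mathbf N)^+$ with independent integer noises $N_1,\dots,N_d$ attains (8).

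*Proof.* Suppose that a mechanism attains (9) for both values of $t$. Statement 1 of Theorem 1, averaging over permutations, and Lemma 4 do not depend on the loss. They give one $T$ with $\mathbb E\,\delta_T\le\delta$ that is optimal in (7) for both values. For $t=\tau+1$ the optimum is zero, so $T\le\tau+1$. For $t=0$, strict concavity of $g$ makes (10) strict unless $s\in\{0,\infty\}$, so $T\in\{0,\infty\}$. Thus $T=0$ and $\mathbb E\,\delta_T=1>\delta$, a contradiction.

For the second statement, each released coordinate is private on its own. By (9) with $d=1$, we have $\Pr\{|N_j|\le s\}\le\theta_s(1+\kappa\delta)$ for $s\le\tau$. Independence and the strict form of Jensen's inequality give

$$\Pr\{\|\mathbf N\|_\infty\le s\}\le\theta_s^d(1+\kappa\delta)^d<\theta_s^d\,\mathbb E(1+\kappa\delta_{T^*})^d,\qquad s\le\tau.\tag{11}$$

The risk is $\sum_{s\ge0}\Pr\{\|\mathbf N\|_\infty>s\}$, which therefore exceeds (8). ∎

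Submodularity cannot be dropped either, and down-sets other than boxes are needed in Theorem 1.

**Example.** Let $d=2$, $e^\epsilon=2$ and $\delta=1/2$, so that $p_e^*=1/3$ and $\delta_1=1/4$. The loss $\ell(\mathbf z)=(z_1+z_2-1)^+$ is symmetric and convex. Conditioned on $\mathcal A=\{(0,0),(0,1),(1,0)\}$, the law $\pi^2$ is uniform, and each coordinate is nonzero with probability $1/3$. Hence $r^*(\ell)=0$, whereas $r(\mathbf P^*,\ell)=1/6$. A mixture of boxes with zero risk must have $\mathbf B\in\mathcal A$. Then $\delta_{B_1}+\delta_{B_2}\ge5/4>2\delta$, so that mixture is not private.

## V. Practical considerations

In applications, the counts may have a known bound, or the query may be real-valued. The converse carries over to both settings, with corrections that do not depend on $d$.

Let $r^{(M)}(\ell)$ be the minimax risk when inputs and outputs are restricted to $[1:M]^d$. For $d=1$, this is the model of [9].

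**Proposition 1.** Let $M\ge3$ satisfy $\delta'\triangleq\delta(1+1/M)<1$, and put $\eta\triangleq\ln(M/\delta)/\lfloor(M-1)/2\rfloor$. For every loss,

$$r^*_{\epsilon+\eta,\,\delta'}(\ell)\le r^{(M)}(\ell)\le r^*_{\epsilon,\delta}(\ell).$$

Moreover, $r^{(M)}(\ell)\to r^*_{\epsilon,\delta}(\ell)$ as $M\to\infty$.

*Proof.* Clipping an optimal mechanism to the range gives the upper bound. Our choice of $\eta$ gives $\omega(1)\le e^{-\eta\lfloor(M-1)/2\rfloor}=\delta/M$, so Lemma 3 and (3) give the lower bound. For the limit, apply Lemma 3 with $\eta=0$ to an optimal mechanism for each $M$. Compactness and Fatou's lemma, as in Theorem 1, yield $\liminf_M r^{(M)}(\ell)\ge r^*_{\epsilon,\delta}(\ell)$. ∎

Next, let inputs and outputs range over $\mathbb R^d$, with two inputs adjacent when their $\ell_1$ distance is at most one. Other sensitivities follow by scaling. Let $R_p^*$ be the minimax expected $\ell_p$ error over all $(\epsilon,\delta)$-DP mechanisms in this model.

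The truncated Laplacian noise of [6] has density proportional to $e^{-\epsilon|y|}$ on $[-A,A]$, where $e^{\epsilon A}=1+(e^\epsilon-1)/(2\delta)$. Let $\boldsymbol\xi$ have $d$ independent coordinates with this law.

**Proposition 2.** For $\delta\le1/2$, every $d$ and every $1\le p\le\infty$,

$$(1-3\epsilon-6\delta)\,\mathbb E\|\boldsymbol\xi\|_p\le R_p^*\le\mathbb E\|\boldsymbol\xi\|_p .$$

*Proof.* Since $\delta\le1/2$, we have $A\ge1$. Fix $\mathbf v$ with $\|\mathbf v\|_1\le1$. The density of $\boldsymbol\xi$ at $\mathbf y$ is at most $e^\epsilon$ times its density at $\mathbf y+\mathbf v$, unless $\mathbf y+\mathbf v\notin[-A,A]^d$. The exceptional event has probability at most

$$\sum_j\delta\,\frac{e^{\epsilon|v_j|}-1}{e^\epsilon-1}\le\delta .$$

So adding $\boldsymbol\xi$ is private, which gives the upper bound.

For the lower bound, restrict any private mechanism to inputs in $\mathbb N^d$ and round its output to the nearest point of $\mathbb N^d$. Each absolute error grows by at most $1/2$. Hence

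$$r^*(\|\cdot\|_p)\le R_p^*+\tfrac12d^{1/p}.\tag{12}$$

For $v\in(0,1)$, define

$$Q(v)\triangleq\min\{k\in\mathbb N:\theta_k\ge v\},\qquad Q_c(v)\triangleq-\epsilon^{-1}\ln(1-v).\tag{13}$$

Since $1-\theta_k\ge q^{k+1}$, we have $Q_c\le Q+1$. Let $V_1,\dots,V_d$ be independent and uniform on $(0,1)$, and independent of $T^*$. Put $u\triangleq1+\kappa\delta=\mathbb E[1/\theta_{T^*}]$. We can realize $|\xi_j|$ as $Q_c(V_j/u)$, and the noise magnitudes of $\mathbf P^*$ as $Z_j=Q(\theta_{T^*}V_j)$.

The map $y\mapsto Q_c(v/y)$ is convex on $[1,\infty)$, so $|\xi_j|\le\mathbb E[Z_j|\mathbf V]+1$. Jensen's inequality, Theorem 2 and (12) now give

$$\mathbb E\|\boldsymbol\xi\|_p\le r^*(\|\cdot\|_p)+d^{1/p}\le R_p^*+\tfrac32d^{1/p}.$$

Finally, $Q_c(v)\ge v/\epsilon$ and $\epsilon u\le\epsilon+2\delta$. Therefore

$$\mathbb E\|\boldsymbol\xi\|_p\ge d^{1/p}\,\mathbb E|\xi_1|\ge\frac{d^{1/p}}{2(\epsilon+2\delta)} .$$

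The last two displays prove the lower bound. ∎

The asymptotic optimality proved for a scalar query in [6] thus holds for expected $\ell_p$ error uniformly in $d$ and $p$, and against non-additive mechanisms as well.

## VI. Numerical results

Let $e^\epsilon=2$ and $\delta=1/20$. Then $\delta_t=1/(3\cdot2^t-2)$, $\tau=2$ and $\lambda=1/12$. The table compares the optima (9) and (8) with the best independent noise. The latter uses the scalar optimizer in every cell and attains the first inequality in (11).

| $d$ | $\Pr\{\text{max error}>2\}$, optimal | Same, independent | Expected max error, optimal | Same, independent |
|---|---|---|---|---|
| 1 | 0.083 | 0.083 | 0.983 | 0.983 |
| 10 | 0.419 | 0.581 | 2.516 | 2.536 |
| 50 | 0.500 | 0.987 | 2.909 | 2.987 |

As $d$ grows, the failure probability of independent noise tends to one, while the optimum never exceeds $1/2$. For the expected maximum error, the gain from correlating the cells is small, and Theorem 2 shows that no consistent mechanism gains more.

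## VII. Conclusion

For histograms with unbounded counts and add/remove adjacency, minimax design under approximate DP reduces to a choice among steep noises. The only remaining privacy constraint is that each cell errs with probability at least $p_e^*$. This reduction gives one mechanism that is optimal for all symmetric, convex and submodular losses, and a closed form for the tail of the maximum error.

We have not determined the exact optimum for replace-one adjacency, for records that contribute to several cells, or for datasets known to be much smaller than the number of cells. The multidimensional version of the fixed-channel problem in [9] is also left open.

## Appendix A: Proof of Lemma 2

Choose $m$ such that $\mu$ is supported in $[0:m-1]^d$. For $f:[0:m]\to[0,\infty)$, define

$$(\Lambda f)(k)\triangleq\min_{0\le a\le k}\ \max_{k\le b\le m}\ \frac{\sum_{i=a}^b\pi(i)f(i)}{\sum_{i=a}^b\pi(i)} .$$

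This is the nonincreasing isotonic regression of $f$ with weights $\pi$. Put $F_k\triangleq\sum_{i\le k}\pi(i)f(i)$, and define $\hat F_k$ in the same way from $\Lambda f$, with $F_{-1}=\hat F_{-1}=0$.

We use the classical fact [19, Ch. 1] that the values $(\Lambda f)(k)$ are the successive slopes of the least concave majorant of the points $(0,0),(\theta_0,F_0),\dots,(\theta_m,F_m)$. Together with the displayed formula, it gives the following properties.

- **(a)** $\Lambda f$ is nonnegative and nonincreasing. If $f(m)=0$, then $(\Lambda f)(m)=0$.
- **(b)** If $f\le g$, then $\Lambda f\le\Lambda g$.
- **(c)** $\hat F_k\ge F_k$ for all $k$. Equality holds if $k=m$ or if $(\Lambda f)(k)>(\Lambda f)(k+1)$.

**Drops do not grow.** Suppose that $(\Lambda f)(k)>(\Lambda f)(k+1)$. By (c), $\hat F_k=F_k$, while $\hat F_{k\pm1}\ge F_{k\pm1}$. Hence $(\Lambda f)(k)\le f(k)$ and $(\Lambda f)(k+1)\ge f(k+1)$. It follows that, for every $k<m$,

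$$\big((\Lambda f)(k)-(\Lambda f)(k+1)\big)^+\le\big(f(k)-f(k+1)\big)^+.\tag{14}$$

**Differences between lines do not grow.** Here we use the argument of Crandall and Tartar [20]. By (b), $(\Lambda f-\Lambda g)^+\le\Lambda(f\vee g)-\Lambda g$. By (c), $\Lambda$ preserves $\pi$-integrals. Therefore

$$\sum_k\pi(k)(\Lambda f-\Lambda g)^+(k)\le\sum_k\pi(k)\big((f\vee g)-g\big)(k)=\sum_k\pi(k)(f-g)^+(k).\tag{15}$$

**One coordinate at a time.** Fix $i$, and apply $\Lambda$ to $\psi$ on every line in direction $i$. By (a) and (c), the result is again the density of a law supported in $[0:m-1]^d$. It has the following properties.

- It is nonincreasing in coordinate $i$, by (a).
- It remains nonincreasing in any other coordinate in which $\psi$ was nonincreasing, by (b).
- The quantity $D_i$ has not increased, by (14).
- For $j\ne i$, the quantity $D_j$ has not increased. This follows from (15), applied to each pair of lines that differ by $\mathbf e_j$.
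- No expected loss has increased. Indeed, by (c), each line keeps its total mass, and its cumulative masses can only grow.

Performing this operation for $i=1,\dots,d$ yields $\tilde\psi$. ∎

## Appendix B: Proof of Lemma 4

**Construction.** First let $\mu$ be any steep law supported in $[0:m]^d$. Its $j$th marginal has a nonincreasing density $f_j$ with respect to $\pi$. That marginal therefore equals $\sum_{t\le m}\beta_j(t)\pi_t$, where

$$\beta_j(t)\triangleq\theta_t\big(f_j(t)-f_j(t+1)\big)$$

is a probability law. Let $B_j$ be the quantile function of $\beta_j$, evaluated at one uniform variable common to all $j$. Then $\mu'\triangleq\mathbb E\,\pi_{\mathbf B}$ has the same marginals as $\mu$. If $\mu$ is permutation-invariant, all the $B_j$ coincide. We show that $\mathbb E_{\mu'}\ell\le\mathbb E_\mu\ell$ for submodular $\ell$.

The values of $\mathbf B$ are totally ordered. Extend them to a chain

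$$m\mathbf 1=\mathbf b^0\ge\mathbf b^1\ge\dots\ge\mathbf b^{md}=\mathbf 0$$

in which each step lowers one coordinate by one. Let $\mathbf Z\sim\pi_{m\mathbf 1}$, and let $\varphi$ and $\varphi'$ be the densities of $\mu$ and $\mu'$ with respect to $\pi_{m\mathbf 1}$. Both are nonincreasing. The $\sigma$-fields $\mathcal F_i\triangleq\sigma(\mathbf Z\vee\mathbf b^i)$ increase from the trivial one to $\sigma(\mathbf Z)$.

**A martingale expansion.** Suppose that step $i$ lowers coordinate $j$ from $k$ to $k-1$. Let $\mathbf W_i$ be $\mathbf Z\vee\mathbf b^i$ with coordinate $j$ deleted, and let $\mathbf w_i$ be its smallest possible value. Note that $\mathbf W_i$ is independent of $Z_j$.

Passing from $\mathcal F_{i-1}$ to $\mathcal F_i$ splits each atom $\{Z_j\le k,\mathbf W_i=\mathbf w\}$ according to whether $Z_j=k$. All other atoms are unchanged. For a function $g$, put

$$\nabla_ig(\mathbf w)\triangleq\mathbb E[g(\mathbf Z)\,|\,Z_j=k,\mathbf W_i=\mathbf w]-\mathbb E[g(\mathbf Z)\,|\,Z_j<k,\mathbf W_i=\mathbf w].$$

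Orthogonality of martingale increments gives

$$\mathbb E_\mu\ell=\mathbb E[\varphi(\mathbf Z)\ell(\mathbf Z)]=\mathbb E\,\ell(\mathbf Z)+\sum_ic_i\,\mathbb E\big[\nabla_i\varphi(\mathbf W_i)\,\nabla_i\ell(\mathbf W_i)\big],$$

where $c_i=\Pr\{Z_j=k\}\Pr\{Z_j<k\}/\Pr\{Z_j\le k\}$.

We have $\nabla_i\varphi\le0$. The conditional law of the coordinates other than $j$, given $\mathbf W_i=\mathbf w$, is stochastically smallest at $\mathbf w=\mathbf w_i$. Submodularity thus gives $\nabla_i\ell(\mathbf w)\le\nabla_i\ell(\mathbf w_i)$, and so

$$\mathbb E_\mu\ell\ge\mathbb E\,\ell(\mathbf Z)+\sum_ic_i\,\nabla_i\ell(\mathbf w_i)\,\mathbb E\big[\nabla_i\varphi(\mathbf W_i)\big].\tag{16}$$

The last expectation equals $\mathbb E[\varphi(\mathbf Z)|Z_j=k]-\mathbb E[\varphi(\mathbf Z)|Z_j<k]$, which depends only on the $j$th marginal of $\mu$. The right side of (16) is therefore the same for $\mu$ and $\mu'$.

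**Equality for $\mu'$.** The function $\varphi'$ is a linear combination of the indicators of the boxes $\{\mathbf z\le\mathbf b^h\}$. Consider the event $\{Z_j\le k,\mathbf W_i=\mathbf w\}$ with $\mathbf w\ne\mathbf w_i$. On this event, the indicators with $h\ge i$ vanish. Those with $h<i$ do not depend on $Z_j$, because $b^h_j\ge k$. Hence $\nabla_i\varphi'(\mathbf w)=0$ for $\mathbf w\ne\mathbf w_i$, and (16) is an equality for $\mu'$. This proves $\mathbb E_{\mu'}\ell\le\mathbb E_\mu\ell$.

**Infinite support.** Given $\mu\in\mathcal K_{\epsilon,\delta}$, apply the above to $\mu$ conditioned on $[0:m]^d$, which is steep. We obtain $\mathbf B^{(m)}$ with

$$\mathbb EL(\mathbf B^{(m)})\le\mathbb E_\mu\ell\,/\,\mu([0:m]^d).$$

Along a subsequence, $\mathbf B^{(m)}$ converges in law to some $\mathbf B$ in the compact space $\overline{\mathbb N}^d$. Equality of the coordinates is preserved in the limit. Since $t\mapsto\delta_t$ is continuous, (5) gives $\mathbb E\,\delta_{B_j}=1-\mu\{z_j\ne0\}/(1-\alpha)\le\delta$. For each $\mathbf z$, the map $\mathbf b\mapsto\pi_{\mathbf b}(\mathbf z)$ is bounded and continuous, so the mixtures converge pointwise. Fatou's lemma gives $\mathbb EL(\mathbf B)\le\mathbb E_\mu\ell$. ∎

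## Appendix C: Proof of Lemma 5

Let $Q$ be as in (13), and let $V$ be uniform on $(0,1)$. Then $Q(\theta_sV)\sim\pi_s$ for all $s\in\overline{\mathbb N}$. We first show that, for $k\in[1:t]$ and $s\in\overline{\mathbb N}$,

$$\mathbb E\big[(Q(\theta_sV)-k)\,\mathbb 1\{Q(\theta_tV)=k\}\big]\ge\kappa\theta_k(\delta_t-\delta_s).\tag{17}$$

Put $h\triangleq\theta_k-\theta_{k-1}$. The sequence $\theta_i$ is concave, so $\theta_i\le\theta_k+(i-k)h$ for all $i\in\mathbb N$. Taking $i=Q(v)$ gives

$$Q(v)-k\ge\lceil(v-\theta_k)/h\rceil,\qquad v\in(0,1).$$

The event in (17) is $\{\theta_{k-1}<\theta_tV\le\theta_k\}$. Substitute $y=(\theta_sV-\theta_k)/h$, and write $\rho\triangleq\theta_s/\theta_t$. The left side of (17) is then at least

$$\frac h{\theta_s}\int_a^b\lceil y\rceil\,dy,\qquad a\triangleq\frac{(\rho-1)\theta_{k-1}}h-1,\quad b\triangleq\frac{(\rho-1)\theta_k}h .$$

For every real $b$, we have $\int_{b-1}^b\lceil y\rceil\,dy=b$. The remaining oriented integral $\int_a^{b-1}\lceil y\rceil\,dy$ is nonnegative in both possible cases.

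- If $\rho\ge1$, then $-1\le a\le b-1$, and the integrand is nonnegative almost everywhere.
- If $\rho\le1$, then $b-1\le a\le-1$. The integrand is negative and the orientation is reversed.

The left side of (17) is thus at least $hb/\theta_s=\theta_k(1/\theta_t-1/\theta_s)$. By (4), this proves (17).

Now let $V_1,\dots,V_d$ be independent uniform variables, independent of $\mathbf B$. Put $Z_j\triangleq Q(\theta_tV_j)$ and $Z_j'\triangleq Q(\theta_{B_j}V_j)$. Averaging (17) over $s=B_j$ gives $\mathbb E[Z_j'|Z_j=k]\ge k$ for $k\in[1:t]$, and the same is trivially true for $k=0$. Since $(V_j,\mathbf B)$ is independent of the other $V_i$, it follows that $\mathbb E[\mathbf Z'|\mathbf Z]\ge\mathbf Z$. Jensen's inequality and monotonicity, applied to the convex extension of $\ell$, give

$$\mathbb EL(\mathbf B)=\mathbb E\,\ell(\mathbf Z')\ge\mathbb E\,\ell\big(\mathbb E[\mathbf Z'|\mathbf Z]\big)\ge\mathbb E\,\ell(\mathbf Z)=L(t).\qquad∎$$
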